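# How Many Samples Does It Take to Improve a Two-Action Policy at All?

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how many samples are needed to find any policy that is strictly better than a given one, however small the gain. We consider tabular MDPs with two actions, a current policy that uses both, and bounded unbiased estimates of the action values. Suppose the two action values differ at every state by at least $\varepsilon$ times the range of the estimates, and that failure is allowed with probability $\delta<(1-\varepsilon)/2$. Define $\alpha\in(0,1)$ by

$$\delta=\frac12-\frac1{\pi\alpha}\arctan\Big(\varepsilon\tan\frac{\pi\alpha}2\Big).$$

For fixed $\varepsilon$ and $\delta$, the minimax number of on-policy samples on $n$ states is $n^{\alpha/(1+\alpha)}$, up to logarithmic factors. With uniform restarts, the worst case over all $n$ is $H^{\alpha/(1-\alpha)}$, up to a logarithmic factor, where $H$ is the horizon. This second exponent grows like $1/\delta$. If only the average difference is at least $\varepsilon$, the on-policy answer is $\Theta(\sqrt n/\varepsilon+1/\varepsilon^2)$ for fixed $\delta<1/2$ and small $\varepsilon$.

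## 1. Introduction

Policy gradient methods and conservative policy iteration both repeat one operation: draw samples, choose a direction, and take a small step. The draft [1], whose algorithm appeared in Kakade and Langford [2], asks how hard it is to get the direction right.

It gives two answers. The squared noise-to-signal ratio of a gradient estimate is at least $\sigma_{\min}^2/\mathbb EA^2-1$ for every parameterization, where $A$ is the advantage and $\sigma^2_{\min}$ is the least variance of a value estimate [1, Theorem 3.1]. A proposed direction with policy advantage $\Pi$ can be checked with $O(1/\Pi^2)$ samples [1, Theorem 4.2]. Neither quantity involves the number of states. The draft cautions that its ratio is not a sample lower bound. It attributes the difficulty to advantages hidden at rarely visited states, and proposes an exploratory restart distribution as the remedy.

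We show that there is a second difficulty, which is present even when every state has a large advantage. Suppose that each sample reveals a state and names its better action correctly with probability $3/4$. Acting on one sample improves the policy with probability $3/4$. One might expect a few dozen samples to raise this to 95%. But each sample affects performance in proportion to the unknown probability of its state, so one wrong sample can outweigh all the others. For this example, our theorems give the following minimax sample sizes, up to logarithmic factors.

| Probability of improvement | On-policy, $n$ states | Uniform restarts, horizon $H$, worst $n$ |
|---|---|---|
| $0.75$ | $1$ | $1$ |
| $\approx0.795$ | $n^{1/3}$ | $H$ |
| $\approx0.841$ | $n^{2/5}$ | $H^2$ |
| $\approx0.947$ | $n^{9/19}$ | $H^9$ |

The lower bounds hold for every algorithm, including those that see whole trajectories.

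Existing lower bounds in reinforcement learning concern other tasks, such as finding a near-optimal policy [3], finding an approximate stationary point [4], or testing the value of a given policy [5]. Work on safe policy gradients gives batch sizes that suffice for improvement [6]. The closest result we know is in supervised learning. Goldman, Kearns and Schapire [7] showed that slightly beating random guessing takes $\Omega(\sqrt{\text{VC dimension}})$ noiseless examples with deterministic hypotheses, while randomized hypotheses can need only $O(1)$. Our outputs are randomized and our gains may be arbitrarily small, so that bound does not apply. To our knowledge, no lower bound growing with $n$ or $H$ was known for our task.

Our tools are classical. We use Zolotarev's formula for the sign of a stable variable [8], and the fact that diversification fails for heavy-tailed stable laws [9]. We also use the series from Spitzer's random walk identity [10], exponential weights as in the Bayesian bootstrap [11], and Poisson sampling and collision counts as in distribution testing [12]. The new step is a pair of matching inequalities, Lemmas 4.2 and 4.5, which identify stable laws as the worst case.

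The rest of the paper is arranged as follows.

- Section 2 defines the sampling model and the task.
- Section 3 examines the usual estimates of a direction.
- Section 4 finds the exponent for on-policy samples.
- Section 5 finds the exponent with restarts.
- Section 6 treats the case where only the average advantage is large.

## 2. Preliminaries

An MDP has at most $n$ states, actions $\{+1,-1\}$, possibly random rewards in $[0,1]$, a discount $\gamma$, and a start distribution $\mu$. Let $H=1/(1-\gamma)$. As in [1], values are multiplied by $1-\gamma$, and $\omega(\pi)$ is the value of $\pi$ from $\mu$. The current policy $\pi$ is known, and $\pi_{\min}=\min_{s,a}\pi(a|s)>0$. Its discounted state distribution is

$$d(s)=(1-\gamma)\sum_{t\ge0}\gamma^t\Pr(s_t=s\mid\pi,\mu).$$

We use the sampling model of [1, Section 4.2]. An *on-policy sample* consists of a state $s\sim d$, a uniform action $a$, and an unbiased estimate of $Q_\pi(s,a)$ lying in a known interval of length $B$. Samples are independent, and $d$ is unknown.

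Rescale the estimate to $[-1,1]$, round it without bias to a sign, and multiply by $a$. This gives a *label* $y\in\{\pm1\}$ with

$$\mathbb E[y\mid s]=\Delta(s):=\frac{Q_\pi(s,+1)-Q_\pi(s,-1)}B .$$

The problem has *gap* $\varepsilon$ if $|\Delta(s)|\ge\varepsilon$ for all $s$. It has *average gap* $\varepsilon$ if $\sum_sd(s)|\Delta(s)|\ge\varepsilon$.

An algorithm outputs a real function $f$ on the states. It *succeeds* if

$$S(f):=\sum_sd(s)\Delta(s)f(s)>0 .$$

For $f\ne0$, the policy $\pi'(+1|s)=\pi(+1|s)+\pi_{\min}f(s)/\|f\|_\infty$ has policy advantage $\Pi=B\pi_{\min}S(f)/\|f\|_\infty$. Success therefore means finding a policy with positive policy advantage. The *sample complexity* of a class of problems is the least $k$ for which some algorithm, using at most $k$ samples, fails with probability at most $\delta$ throughout the class.

**The MDPs in our lower bounds.** Call an MDP *flat* if every transition draws the next state from one distribution $P$, and the reward at $(s,a)$ is Bernoulli with mean $(1+a\Delta(s))/2$. Take $\pi$ uniform. For an observed reward $r$, the estimate $(1-\gamma)r+\gamma/2$ is unbiased, with $B=1-\gamma$. The label $a(2r-1)$ has mean $\Delta(s)$ whichever action is played.

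Running a flat MDP thus yields only independent labelled states from $\mu$ and $P$. Our lower bounds will therefore also hold for algorithms that run trajectories with arbitrary actions, counting each visited state as a sample. In the on-policy lower bounds we take $\mu=P=d$.

**Remark 2.1.** Theorems 4.1, 5.1 and 6.1 also hold if success means outputting a policy with larger $\omega$. In a flat MDP, $\omega(\pi')-\omega(\pi)=H\Pi$, so the lower bounds carry over.

Our upper bounds have failure probability strictly below $\delta$. On a fixed state set, the admissible pairs $(d,\Delta)$ form a compact set. The labelled data take finitely many values, so $\Pr(S(f)>\tau\|f\|_\infty)$ is lower semicontinuous on this set by Fatou's lemma. It increases to the success probability as $\tau\downarrow0$. By compactness, a single $\tau>0$ makes it exceed $1-\delta$ everywhere. A mixture step of size $\eta$ towards $\pi'$ gains at least $H\eta(\Pi-2H\eta)$ [1, Corollary 5.3], so one sufficiently small step size works for the whole class.

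**The exponent.** Fix $\varepsilon\in(0,1)$, and put $p=(1+\varepsilon)/2$ and $q=1-p$. In numerical formulas, $\pi$ is the usual constant. Define

$$g(\psi)=\arctan(\varepsilon\tan\psi),\qquad \rho(\alpha)=\frac12+\frac{g(\pi\alpha/2)}{\pi\alpha}\quad(0<\alpha<1).$$

Since $g'(\psi)=\varepsilon/(\cos^2\psi+\varepsilon^2\sin^2\psi)$, the function $g$ is increasing and strictly convex on $[0,\pi/2)$. Hence $\psi g'(\psi)>g(\psi)$ for $\psi>0$. It follows that $\rho'>0$, and $\rho$ increases from $p$ to $1$. For each $0<\delta<q$ there is thus a unique $\alpha$ with

$$\rho(\alpha)=1-\delta. \tag{2.1}$$

For $\delta\ge q$, one sample suffices under gap $\varepsilon$.

In Sections 4 and 5, $c$ and $C$ denote positive constants depending only on $\varepsilon$ and $\delta$. They may change from line to line.

## 3. The Trouble with the Usual Estimates

There are three questions to settle.

1. Does the noise-to-signal ratio determine the sample complexity?
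2. If it does not, what does the best algorithm achieve?
3. How much does a restart distribution help?

This section answers the first.

### 3.1. What if the state distribution is known?

In that case the order of the ratio in [1] is attained, by a sampled natural gradient [13].

**Theorem 3.1.** *Given $d$ and $k$ on-policy samples, the direction $f(s)=d(s)^{-1}\sum_{i:s_i=s}y_i$ fails with probability at most $1/(k\,\mathbb E_d\Delta^2)$.*

*Proof.* We have $S(f)=\sum_i\Delta(s_i)y_i$. Each term has mean and second moment $\mathbb E_d\Delta^2$. Apply Chebyshev's inequality. □

### 3.2. What goes wrong when it is not?

Let $N_s$ be the number of samples at $s$. Call a rule *standard* if $|f(s)|\le N_s$ everywhere, and $f(s)$ equals the observed label when $N_s=1$. The sum of the labels at $s$, which estimates the tabular gradient, is standard. So are their average and their majority.

**Theorem 3.2.** *For every integer $J\ge1$ there is $c_J>0$ with the following property. If $J\le k\le c_J\sqrt n$, there is a problem with gap $\varepsilon$ on which every standard rule applied to $k$ on-policy samples fails with probability at least $q(1-1/J)$.*

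In the worst case, then, these rules do essentially no better with $o(\sqrt n)$ samples than with one.

*Proof.* Let $\Delta\equiv\varepsilon$. For $j=1,\dots,J^3$, form a group of $3^j$ states sharing mass $1/(J^2k)$ equally. Spread the remaining mass evenly over the other states. There are at least $n/2$ of these if $c_J$ is small.

With probability at least $1-e^{-J}-1/(2J)\ge1-1/J$, some group is sampled and no group is sampled twice. On this event, let $w\ge3^{-J^3}/(J^2k)$ be the mass of the heaviest sampled state in a group. The other sampled states in groups have total mass less than $w/2$. The remaining states contribute at most $2k/n\le w/2$ to $\sum_sd(s)|f(s)|$. The sign of $S(f)$ is therefore the sign of a single label, which is negative with probability $q$. □

## 4. Improving a Policy from On-Policy Samples

**Theorem 4.1.** *Fix $\varepsilon\in(0,1)$ and $0<\delta<q$, and let $\alpha$ solve (2.1). For all sufficiently large $n$, the on-policy sample complexity $k^*$ of problems with at most $n$ states and gap $\varepsilon$ satisfies*

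$$\frac{c\,n^{\alpha/(1+\alpha)}}{\log^2n}\le k^*\le C\,n^{\alpha/(1+\alpha)}\log n .$$

The theorem can also be read with the sample size fixed. With $n^\kappa$ samples, where $0<\kappa<1/2$, the best worst-case success probability tends to $\rho(\kappa/(1-\kappa))$. This exceeds $p$, so every standard rule is suboptimal in this range.

### 4.1. An update with a random batch size

The example in Theorem 3.2 is tuned to the batch size. The following update makes that size unpredictable. Its parameter is an integer $K\ge2$, and we put $z=1-1/K$.

1. Draw $m\ge1$ with probability $z^m/(m\log K)$. If $m>K$, output $0$.
2. Draw $m$ samples and independent exponential variables $E_1,\dots,E_m$ of mean one.
3. Output $f(s)=\sum_{i:s_i=s}E_iy_i$.

**Lemma 4.2.** *Suppose the states are sampled independently from any fixed distribution, and that $W=d(s)|\Delta(s)|$ is positive with $\mathbb EW\cdot\mathbb EW^{-1}\le\Lambda$. There is $C_0=C_0(\varepsilon,\alpha)$ such that, if $K^{(1-\alpha)/\alpha}\ge C_0\Lambda$, the update succeeds under gap $\varepsilon$ with probability at least $\rho(\alpha)+2/\log K$.*

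The proof writes the success probability as an integral of $g$ applied to an angle. The integral of the angle itself does not depend on the law of $W$, so convexity of $g$ gives a bound for all laws at once.

*Proof.* We have $\Pr(m>K)\le(K\log K)^{-1}\sum_{m>K}z^m\le1/\log K$. It is thus enough to prove the bound $\rho(\alpha)+3/\log K$ without the cutoff.

Given its state, each label has the sign of $\Delta$ with probability at least $p$. We may therefore couple the samples so that

$$S(f)\ge S_m:=\sum_{i\le m}\xi_iW_iE_i,$$

where the $\xi_i$ are independent signs of mean $\varepsilon$, independent of $m$ and of the $W_i$ and $E_i$. One summand has characteristic function $\varphi=U+i\varepsilon I$, where

$$U(t)=\mathbb E\frac1{1+t^2W^2},\qquad I(t)=\mathbb E\frac{tW}{1+t^2W^2}.$$

For fixed $m$, the sum $S_m$ has no atoms. The inversion formula [14] gives

$$\Pr(S_m>0)=\frac12+\frac1\pi\int_0^\infty\operatorname{Im}\big(\varphi(t)^m\big)\frac{dt}t .$$

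We have $|\operatorname{Im}\varphi^m|\le mI$ and $\int_0^\infty I\,dt/t=\pi/2$, so we may average over $m$ inside the integral. Let $P_*$ be the averaged probability. Using $\sum_m(z\varphi)^m/m=-\log(1-z\varphi)$, we obtain

$$\pi\Big(P_*-\frac12\Big)\log K=\int_0^\infty g(\psi(t))\frac{dt}t,\qquad \psi=\arctan\frac{zI}{1-zU}\in\Big(0,\frac\pi2\Big). \tag{4.1}$$

Repeat this calculation with every $\xi_i=1$. The sum is then always positive, so

$$\int_0^\infty\psi(t)\frac{dt}t=\frac\pi2\log K. \tag{4.2}$$

Put $t_0=1/(K\,\mathbb EW)$ and $t_1=\Lambda/\mathbb EW\ge\mathbb EW^{-1}$. For $t\le t_0$, we have $\psi\le KI\le t/t_0$. For $t\ge t_1$, we have $I\le t_1/t$ and $U\le t_1/(2t)\le1/2$, so $\psi\le2t_1/t$. These two ranges contribute at most $3$ to (4.2). The remaining range has logarithmic length

$$\log(t_1/t_0)=\log(K\Lambda)\le\alpha^{-1}\log K-\log C_0 .$$

Let $\psi_0=\pi\alpha/2$ and $D=\psi_0g'(\psi_0)-g(\psi_0)>0$. Convexity gives $g(\psi)\ge g'(\psi_0)\psi-D$. Use this on $[t_0,t_1]$, and use $g\ge0$ elsewhere:

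$$\begin{aligned}\int_0^\infty g(\psi)\frac{dt}t&\ge g'(\psi_0)\Big(\frac\pi2\log K-3\Big)-D\Big(\frac{\log K}\alpha-\log C_0\Big)\\&=\frac{g(\psi_0)}\alpha\log K+D\log C_0-3g'(\psi_0).\end{aligned}$$

Choose $C_0$ so that the last two terms sum to $3\pi$, and substitute in (4.1). □

When states repeat often, a simpler update works.

**Lemma 4.3.** *Draw a Poisson number of on-policy samples, with mean $k$. Let $f(s)$ be the average label at $s$, or $0$ if $s$ is unseen. With $\lambda_s=kd(s)$, the failure probability is at most*

$$3\Big/\sum_s\Delta(s)^2\lambda_s(1-e^{-\lambda_s}).$$

*Proof.* Call the sum $G$. The counts $N_s$ are independent Poisson variables with means $\lambda_s$, and $\mathbb E[kS(f)]=G$. Conditioning on $N_s$ gives

$$\operatorname{Var}f(s)\le\mathbb E\frac2{N_s+1}+e^{-\lambda_s}(1-e^{-\lambda_s})\le\frac{3(1-e^{-\lambda_s})}{\lambda_s}.$$

Hence $\operatorname{Var}(kS(f))\le3G$, and Chebyshev's inequality applies. □

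*Proof of the upper bound in Theorem 4.1.* Let $M_0=6/(\varepsilon^2\delta)$ and $\tau=M_0\log k$. Draw a preliminary Poisson batch with mean $k$, and compute $R=\sum_sN_s\mathbf 1\{N_s\ge2\}$. If $R\ge\tau$, apply Lemma 4.3 to fresh samples. Otherwise apply Lemma 4.2 to fresh samples, with $K=k$.

Put $M=\sum_s\lambda_s(1-e^{-\lambda_s})$. Direct calculation gives $\mathbb ER=M$ and

$$\operatorname{Var}R=M+\sum_s\lambda_s^2e^{-\lambda_s}(2-e^{-\lambda_s})\le3M .$$

If $M\ge M_0$, the first branch fails with probability at most $\delta/2$. For large $k$, this is at most $\delta-2/\log k$.

If $M\le2\tau$, the second branch has the same guarantee. Indeed, $M\ge\sum_s\lambda_s^2/(1+\lambda_s)$. This gives $\max_s\lambda_s\le M+1$ and then $\sum_s\lambda_s^2\le M(M+2)\le8\tau^2$. Therefore

$$\mathbb EW\le\sum_sd(s)^2\le8\tau^2/k^2,\qquad\mathbb EW^{-1}\le n/\varepsilon .$$

Lemma 4.2 applies once $k^{(1+\alpha)/\alpha}\ge Cn\log^2k$. This holds when $k$ is a sufficiently large constant multiple of $n^{\alpha/(1+\alpha)}\log n$.

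It remains to bound the chance of choosing a branch without a guarantee. If $M<M_0$, Markov's inequality gives $\Pr(R\ge\tau)\le1/\log k$. If $M>2\tau$, Chebyshev's inequality gives $\Pr(R<\tau)\le12/M\le1/\log k$.

Finally, abort if either Poisson batch would exceed $2k$. This has probability at most $2/k<1/\log k$. The algorithm uses at most $5k$ samples and fails with probability less than $\delta$. □

### 4.2. Why can no algorithm do better?

We construct state probabilities for which no weighting of the labels succeeds with probability above $\rho(\alpha)$. For any $\alpha\in(0,1)$, let $Z$ be the stable variable with

$$\mathbb Ee^{itZ}=\exp\Big(-|t|^\alpha\big(1-i\varepsilon\operatorname{sgn}(t)\tan\tfrac{\pi\alpha}2\big)\Big).$$

Then $\Pr(Z>0)=\rho(\alpha)$. The appendix lists the standard facts about $Z$ that we use, and proves

$$q\Pr(Z>x)\ge p\Pr(Z<-x)\qquad(x\ge0). \tag{4.3}$$

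Put $m_0=(\rho(\alpha)-p)/q\in(0,1)$. For $0\le m\le m_0$, define $x_m>0$ by $\Pr(Z>x_m)=p(1-m)$. Let $W_m$ be $Z$ conditioned on $Z>x_m$.

**Definition 4.4.** A random variable is *$\alpha$-hard* if, after multiplication by a positive constant, its law is $(1-m)\operatorname{law}(W_m)+m\nu'$, for some $m\in[0,m_0]$ and some probability law $\nu'$ on $[0,x_0]$.

**Lemma 4.5.** *Let $V_1,\dots,V_j$ be $\alpha$-hard, let $\xi_1,\dots,\xi_j$ be signs of mean $\varepsilon$, and let $N$ be symmetric, all independent. For all real $c_1,\dots,c_j$,*

$$\Pr\Big(\sum_ic_i\xi_iV_i+N>0\Big)\le\rho(\alpha).$$

*Proof.* Absorb the scale of each $V_i$ into $c_i$. Since $-\xi_i$ is stochastically smaller than $\xi_i$, we may assume $c_i\ge0$. The case where all $c_i$ vanish is immediate.

We claim that $\xi_iV_i$ is stochastically smaller than $Z$. It suffices to show, for $x\ge0$, that

$$p\Pr(V_i>x)\le\Pr(Z>x)\quad\text{and}\quad q\Pr(V_i>x)\ge\Pr(Z<-x).$$

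For $x\ge x_m$, the first is an equality and the second is (4.3). For $x<x_m$, the second holds because $q(1-m)\ge1-\rho(\alpha)$. For $x_0\le x<x_m$, the left side of the first equals $\Pr(Z>x_m)$. For $x<x_0$, it is at most $p=\Pr(Z>x_0)$. This proves the claim.

Replace each $\xi_iV_i$ by an independent copy of $Z$. By strict stability, their weighted sum is distributed as a positive multiple of $Z$. It remains to show that symmetric noise cannot raise $\Pr(Z>0)$.

The variable $Z$ is the sum of a symmetric unimodal variable and an independent nonnegative one. Its density at $x>0$ is therefore at least its density at $-x$. Hence

$$\tfrac12\Pr(Z>x)+\tfrac12\Pr(Z>-x)\le\Pr(Z>0).$$

Averaging over the magnitude of the noise completes the proof. □

Next we construct a random MDP in which a state seen once has any prescribed posterior.

Let $\mathcal L$ be a law for a pair $(\lambda,b)\in[9k/n,1]\times[0,1]$. Put $\zeta=\mathbb E_{\mathcal L}[e^\lambda/\lambda]$, and take $n'=\lceil2k\zeta\rceil$ states. Then $2k\le n'/\zeta\le3k$ and $n'\le n$. Independently for each state, draw a fair sign $\sigma_s$ and a pair $(\lambda_s,b_s)$ with density $e^\lambda/(\lambda\zeta)$ relative to $\mathcal L$. Take the flat MDP with

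$$d(s)\propto\lambda_s,\qquad\Delta(s)=\sigma_sb_s. \tag{4.4}$$

Let $X=\lambda b\xi$, where $(\lambda,b)\sim\mathcal L$ and $\xi$ is a sign with conditional mean $b$. Define

$$\beta=\sup\Pr\Big(\sum_{i=1}^{4k}c_iX_i+N>0\Big).$$

Here the $X_i$ are independent copies of $X$. The supremum is over real $c_i$ and symmetric $N$ independent of the $X_i$.

**Lemma 4.6.** *On the random MDP (4.4), every algorithm with $k$ on-policy samples has average success probability at most*

$$\beta+3/k+\sqrt{3k\,\mathbb E_{\mathcal L}[\lambda b^2]} .$$

*Proof.* Extend the algorithm's samples to an infinite independent sequence. Take as data an initial segment whose length is Poisson with mean $\sum_s\lambda_s$. Given the MDP, the counts $N_s$ in this segment are independent Poisson variables with means $\lambda_s$.

Averaged over the MDP, each state is seen exactly once with probability $1/\zeta$, independently. By Chebyshev's inequality, the number of these singletons lies in $[k,4k]$ except with probability $3/k$. On that event, the data contain all the algorithm's samples.

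Now replace every label at a state with $N_s\ge2$ by a fair sign. A sign of mean $\pm b$ has relative entropy at most $b^2$ with respect to a fair sign. The relative entropy between the two joint laws of MDP and data is therefore at most

$$\mathbb E\sum_sb_s^2\lambda_s(1-e^{-\lambda_s})=\frac{n'}\zeta\,\mathbb E_{\mathcal L}[b^2(e^\lambda-1)]\le6k\,\mathbb E_{\mathcal L}[\lambda b^2].$$

By Pinsker's inequality, the replacement changes any probability by at most the square-root term in the lemma.

In the modified experiment, condition on the data and on the algorithm's randomness. This fixes $f$, and the parameters of different states remain independent. At a singleton with label $y$, the likelihood is proportional to $\lambda e^{-\lambda}(1+b\sigma y)$. Hence $(\lambda_s,b_s)$ has law $\mathcal L$, and $\sigma_sy$ has conditional mean $b_s$. At every other state, $\sigma_s$ is fair and independent of $(\lambda_s,b_s)$.

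Thus $\sum_sf(s)\lambda_sb_s\sigma_s$ is a sum of the kind that defines $\beta$. It has the same sign as $S(f)$. □

*Proof of the lower bound in Theorem 4.1.* Let $k=\lfloor c_1n^{\alpha/(1+\alpha)}/\log^2n\rfloor$, with $c_1\le1$ to be chosen. Use the stable law of index $\alpha'=\alpha-1/\log n$. By the appendix, $x_0$ is bounded above and away from zero, and $\Pr(W_0>x)\le Cx^{-\alpha'}$, uniformly for large $n$.

Put $T=nx_0/(9k)$. Let $\mathcal L$ be the law of $\lambda=\min(W_0/T,1)$ and $b=\varepsilon$. Every resulting MDP has gap $\varepsilon$. Both $\Pr(W_0>T)$ and $\mathbb E\lambda$ are at most $CT^{-\alpha'}$. Removing the truncation and applying Lemma 4.5 gives $\beta\le\rho(\alpha')+CkT^{-\alpha'}$.

Since $\frac\alpha{1+\alpha}(1+\alpha')-\alpha'\le1/\log n$, we have

$$kT^{-\alpha'}\le Ck^{1+\alpha'}n^{-\alpha'}\le Cc_1/\log^2n .$$

Lemma 4.6 now bounds the average success probability by

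$$\rho(\alpha')+C\sqrt{c_1}/\log n+3/k .$$

Because $\rho'(\alpha)>0$, we have $\rho(\alpha')\le1-\delta-c/\log n$. For small $c_1$ and large $n$, the success probability is below $1-\delta$. □

## 5. How Much Do Restarts Help?

Now let $\mu$ be the uniform distribution, the natural choice for the exploratory distribution of [1]. In the *restart model*, the algorithm chooses for each sample whether its state is drawn from $\mu$ or from $d$. Success is defined as before.

**Theorem 5.1.** *Fix $\varepsilon\in(0,1)$ and $0<\delta<q$, and let $\alpha$ solve (2.1). Let $k^*_H$ be the supremum over $n$ of the sample complexity in the restart model, for gap $\varepsilon$ and horizon $H$. For all sufficiently large $H$,*

$$\frac{c\,H^{\alpha/(1-\alpha)}}{\log H}\le k_H^*\le C\,H^{\alpha/(1-\alpha)} .$$

So restarts do remove the dependence on the number of states. The cost of confidence, however, is severe. Expanding (2.1) near $\alpha=1$ gives

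$$\frac\alpha{1-\alpha}\sim\frac{1-\varepsilon}{2\varepsilon\delta}\qquad(\delta\to0).$$

In particular, no bound of the form $F(\varepsilon,\delta)H^r$, with $r$ independent of $\delta$, holds for all state spaces. Checking a direction needs only a factor $\log(1/\delta)$ [1, Theorem 4.2]. Finding one admits no such guarantee.

*Proof of the upper bound.* Sample only from $\mu$. Then $\mathbb EW\le1/n$. Also $d(s)\ge1/(Hn)$, so $W\ge\varepsilon/(Hn)$. Apply Lemma 4.2 with $\Lambda=H/\varepsilon$. □

For the lower bound, the states seen at restarts and the states seen after transitions must both have hard weights.

*Proof of the lower bound.* Put $h=1/H\le1/2$, and use the stable law of index $\alpha'=\alpha-1/\log H$. Suppose $k$ samples suffice for every $n$.

*Step 1: a law for the weights.* Let $a_1=2h/x_0$ and $T=c_1H^{1/(1-\alpha')}$. Let $\nu_1$ be the law of $a_1\min(W_0,T)$. For large $H$, it is supported on $[2h,a_1T]$. Its mean is at most $ChT^{1-\alpha'}$, and we fix $c_1$ small enough that this is at most $m_0/2$.

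For small $\tau>0$, put

$$m=\frac{1-\tau}\gamma\int(v-h)\,\nu_1(dv)\le m_0 .$$

Choose $a_2\ge a_1T/x_0$ such that

$$\gamma(1-m)\,\mathbb E\frac1{a_2W_m-h}=\tau .$$

This is possible for all small $\tau$. The left side decreases continuously to zero as $a_2$ grows, and its value at $a_1T/x_0$ is bounded away from zero uniformly in $m\le m_0$. Define

$$\nu(dv)=(1-\tau)\nu_1(dv)+\frac{\gamma(1-m)}{v-h}\Pr(a_2W_m\in dv).$$

This is a probability law on $[2h,\infty)$. It satisfies $\int(v-h)\,d\nu=\gamma$, so its mean is one. It has two further properties.

- It is within total variation $\tau+CT^{-\alpha'}$ of the law of the $\alpha'$-hard variable $a_1W_0$.
- The tilted law $\tilde\nu(dv)=\gamma^{-1}(v-h)\nu(dv)$ is $\alpha'$-hard. It is a mixture of the law of $a_2W_m$, with weight $1-m$, and a law on $[0,a_2x_0]$.

*Step 2: the MDP.* Draw $V_1,\dots,V_n$ independently from $\nu$, and let $\bar V$ be their average. Let $\Delta(s)=\varepsilon\sigma_s$, with independent fair signs $\sigma_s$. When $\bar V\le2$, take the flat MDP with

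$$P(s)=\frac{V_s/\bar V-h}{\gamma n}.$$

This is a probability vector, and $d(s)=h/n+\gamma P(s)$ is proportional to $V_s$. Give the algorithm $k$ samples from $\mu$ and $k$ from $P$. These can simulate any adaptive use of $k$ samples.

*Step 3: the posterior.* Let $n\to\infty$ with everything else fixed. Since $\nu$ has mean one, there are events of probability $1-o(1)$ on which $\bar V=1+o(1)$ and $\max_sV_s=o(n)$. On these events, the $2k$ sampled states are distinct with probability $1-o(1)$. Since $V_s\le2(V_s-h)$, we also have

$$P(s)\le(1+o(1))\frac{V_s-h}{\gamma n}$$

uniformly in $s$.

Multiply these bounds over the $k$ samples from $P$. The success probability is then at most $o(1)$ plus that in the following experiment. The sampled states are uniformly random and distinct. The weights are independent, with law $\tilde\nu$ at the states sampled from $P$ and law $\nu$ elsewhere. Signs and labels are drawn as before, and success means $\sum_sf(s)\sigma_sV_s>0$.

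Condition on the data and the algorithm's randomness. At a sampled state, $\sigma_s$ times the label is a sign of mean $\varepsilon$, independent of the weights. The unsampled states contribute independent symmetric noise. Step 1 and Lemma 4.5 therefore give

$$1-\delta\le\rho(\alpha')+k(\tau+CT^{-\alpha'}).$$

Let $\tau\to0$. Since $1-\delta-\rho(\alpha')\ge c/\log H$ and $T^{\alpha'}\ge cH^{\alpha/(1-\alpha)}$, the bound follows. □

## 6. What If Only the Average Advantage Is Large?

The algorithm of [1] continues for as long as some policy has a large policy advantage. For uniform $\pi$, the largest policy advantage is $\frac B2\sum_sd(s)|\Delta(s)|$. So this is an assumption on the average gap.

**Theorem 6.1.** *For each $0<\delta<1/2$ there is $\varepsilon_0>0$ such that, for all $n$ and $0<\varepsilon\le\varepsilon_0$, the on-policy sample complexity of problems with at most $n$ states and average gap $\varepsilon$ is*

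$$\Theta\Big(\frac{\sqrt n}\varepsilon+\frac1{\varepsilon^2}\Big).$$

*The implied constants depend only on $\delta$.*

Here the exponent no longer depends on $\delta$. Heavy states may now have nearly uninformative labels. We use them to add Cauchy noise, which averaging does not reduce.

*Proof of the upper bound.* Use Lemma 4.3, aborting if the batch would exceed $2k$. By the Cauchy–Schwarz inequality,

$$\sum_s\Delta(s)^2\lambda_s(1-e^{-\lambda_s})\ge\sum_s\frac{\Delta(s)^2\lambda_s^2}{1+\lambda_s}\ge\frac{k^2\varepsilon^2}{n+k}.$$

The failure probability is at most $3(n+k)/(k\varepsilon)^2+1/k$, which gives the bound. □

*Proof of the lower bound.* On one state with $\Delta=\pm\varepsilon$ chosen at random, Pinsker's inequality bounds the success probability by $1/2+\varepsilon\sqrt{k/2}$. This gives $\Omega(1/\varepsilon^2)$. It remains to prove $\Omega(\sqrt n/\varepsilon)$ when $n\ge1/\varepsilon^2$.

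Fix a small $\theta>0$, and set

$$u=40\varepsilon,\qquad w=u^2/\theta,\qquad k=\lfloor\theta^2\sqrt n/u\rfloor,\qquad\lambda_0=9k/n\le1 .$$

By taking $\varepsilon_0$ small, we may assume that $u\le\theta/4$ and that $k$ is as large as we wish. Note that $kw\lambda_0\le9\theta^3$.

Let $Y=u\chi+w\mathcal C$, where $\chi$ is a fair sign and $\mathcal C$ is an independent standard Cauchy variable. Define $\mathcal L$ by

$$(\lambda,b)=\begin{cases}(\lambda_0,\,|Y|)&\text{if }|Y|\le2u,\\(1,\,\lambda_0|Y|)&\text{if }2u<|Y|\le\theta/\lambda_0,\\(1,\,0)&\text{otherwise.}\end{cases}$$

For $x\ge2u$, we have $\Pr(|Y|>x)\le2w/x$. The third case thus has probability at most $2w\lambda_0/\theta$, and

$$\mathbb E[|Y|b]\le4u^2+\lambda_0\int_0^{\theta/\lambda_0}2x\cdot\frac{2w}x\,dx=8\theta w .$$

In particular, $k\,\mathbb E[\lambda b^2]=k\lambda_0\mathbb E[|Y|b]\le72\theta^4$.

We now bound $\beta$. Couple $\xi\ge\operatorname{sgn}Y$ so that $\mathbb E[\xi\mid|Y|]=b$, and put $D=|Y|(\xi-\operatorname{sgn}Y)\ge0$. Then $\mathbb ED\le8\theta w$. Outside the third case, $X=\lambda_0(Y+D)$. The third case occurs among $4k$ copies with probability at most $72\theta^2$.

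Fix coefficients $c_i$, not all zero, and let $r=w\sum_i|c_i|$. The variable $\sum_ic_iY_i+N/\lambda_0$ is symmetric and contains an independent Cauchy summand of scale $r$. Its density is therefore at most $1/r$, so it exceeds $-\sqrt\theta\,r$ with probability at most $1/2+\sqrt\theta$. By Markov's inequality, $\sum_i|c_i|D_i$ exceeds $\sqrt\theta\,r$ with probability at most $8\sqrt\theta$. Hence

$$\beta\le\tfrac12+9\sqrt\theta+72\theta^2 .$$

By Lemma 4.6, the average success probability is at most $1/2+O(\sqrt\theta)+3/k$.

Finally, we check that the random MDP usually has average gap $\varepsilon$. Under $\mathcal L$, we have $\Pr(b\ge u/2)\ge1-2w/u\ge1/2$. So $\sum_s\lambda_s\mathbf 1\{b_s\ge u/2\}$ has mean at least $k$, while $\sum_s\lambda_s$ has mean at most $9k$. Both are sums of independent variables in $[0,1]$, so their variances are at most their means. Except with probability $13/k$, the first is at least $k/2$ and the second is at most $10k$. Then

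$$\sum_sd(s)|\Delta(s)|\ge u/40=\varepsilon .$$

An algorithm that is valid with $k$ samples would therefore give $1-\delta\le1/2+O(\sqrt\theta)+16/k$. This is false when $\theta$, and then $\varepsilon_0$, are small enough. □

## 7. Discussion

The noise-to-signal ratio of [1] gives a sufficient sample size when the state distribution is known. When it is unknown, the on-policy cost of any improvement can be polynomial in the number of states while that ratio stays constant. Under a gap at every state, uniform restarts replace this cost by a power of the horizon whose degree is set by the confidence. The usual way to raise confidence is to repeat an algorithm and validate its outputs. That is not cheap here, because the gains can be far too small to detect.

The results have some limits. The upper bounds are for two actions and tabular updates, and they count value estimates, not the steps needed to produce them. The gap is measured against the range of those estimates. Holding $\varepsilon$ fixed as $H$ grows therefore presumes estimates as accurate as those available in flat MDPs. We have not determined the logarithmic factors in Theorems 4.1 and 5.1, or the joint dependence on $n$ and $H$ in the restart model.

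## Appendix: The Stable Law

We use the following standard facts about $Z$ [8, 15].

1. For $c_i\ge0$ and independent copies $Z_i$, the sum $\sum_ic_iZ_i$ has the law of $(\sum_ic_i^\alpha)^{1/\alpha}Z$.
2. $Z$ has a positive continuous density, and $\Pr(Z>0)=\rho(\alpha)$.
3. $Z$ is the sum of a symmetric stable variable, with characteristic function $e^{-(1-\varepsilon)|t|^\alpha}$, and an independent nonnegative stable variable. Symmetric stable laws are unimodal.
4. $Z$ is the limit in law of positive multiples of $\sum_{i\le j}\xi_iw_i$ as $j\to\infty$. Here all variables are independent, the signs $\xi_i$ have mean $\varepsilon$, and $\Pr(w_i>x)=x^{-\alpha}$ for $x\ge1$.

Fourier inversion bounds the density of $Z$ by $\pi^{-1}\int_0^\infty e^{-t^\alpha}dt$. The truncation inequality for characteristic functions gives

$$\Pr(|Z|>x)\le2\sup_{|t|\le2/x}|1-\mathbb Ee^{itZ}|\le Cx^{-\alpha}.$$

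Both bounds are uniform for $\alpha$ in a compact subset of $(0,1)$. Since $\Pr(0<Z\le x_0)=\rho(\alpha)-p$ and $\Pr(Z>x_0)=p$, the number $x_0$ is bounded above and away from zero on such a set.

*Proof of (4.3).* Fix $x\ge0$ and positive numbers $w_1,\dots,w_j$. Let $F(v)$ be the probability that $\sum_i\xi_iw_i>x$ when the signs are independently positive with probability $v$. We show that $qF(p)\ge pF(q)$. This is trivial if the event is empty.

For a nonempty increasing event depending on finitely many independent coins, the function $\ell(v)=\log F(v)/\log v$ is nonincreasing on $(0,1)$ [16, Theorem 2.38]. By symmetry $F(1/2)\le1/2$, so $\ell(q)\ge\ell(1/2)\ge1$. Hence

$$\frac{F(p)}{F(q)}=\frac{p^{\ell(p)}}{q^{\ell(q)}}\ge\Big(\frac pq\Big)^{\ell(q)}\ge\frac pq .$$

When the signs have mean $\varepsilon$, the probability that the sum is below $-x$ equals $F(q)$. So (4.3) holds for every such finite sum. Average over the weights and pass to the limit using facts 2 and 4. □
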